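\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cyc}{Cyc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Two-Sample Test of Community Memberships with Unknown Connectivity: The Sharp Rate below the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks from stochastic block models may differ because nodes have changed community, or because the connection probabilities have changed. Existing tests separate these explanations by first estimating the communities. In this article, we show that they can be separated below the Kesten--Stigum threshold, provided that the number $K$ of communities diverges, and we find how small a change can be detected. The two connectivity matrices are unknown and unrelated. For assortative models, we construct a polynomial-time test that detects the movement of a fraction $K^{-h+o(1)}$ of the nodes. The exponent $h$ is a harmonic measure in a slit disc. When the spectra are sufficiently spread, $h=(4/\pi)\arctan(\mathrm{SNR}^{1/4})$, where $\mathrm{SNR}<1$ is the Kesten--Stigum ratio of the pooled network. We prove that no low-degree polynomial test has a larger exponent. The exponent is the same at every density with diverging average degree. Further, we show that the distance between the two partitions can be estimated without assortativity, for any diverging $K=o(n)$ and at bounded degree, even in models where no algorithm can recover the partition of either network.

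\noindent\textbf{Keywords:} Harmonic measure; Low-degree polynomials; Signed cycles; Stochastic block model; Two-sample test
\end{abstract}

\section{Introduction}

The stochastic block model of Holland et al. (1983) describes a network by two parameters. A membership label $g:[n]\to[K]$ assigns each node to a community, and a symmetric matrix $B\in[0,1]^{K\times K}$ gives the connection probabilities. Distinct nodes $i$ and $j$ are joined with probability $B_{g(i)g(j)}$, independently over pairs. When the same nodes are observed under two conditions, changes in these parameters have different meanings. In a gene network, a change in $B$ says that the modules interact differently, while a change in $g$ says that the modules have been reorganized.

Inference for this model usually starts from an estimate of $g$. The limit of efficient estimation is believed to be the Kesten--Stigum threshold (Decelle et al., 2011; Abbe \& Sandon, 2018). For the planted partition model with $K\le n^{1/2-\epsilon}$, Chin et al. (2025) proved that low-degree polynomials cannot weakly recover $g$ below this threshold. They also observed that, when $K$ diverges, triangle counts still reveal the presence of communities.

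Two-sample tests for equality of the edge-probability matrices include those of Ghoshdastidar et al. (2020) and Jin et al. (2025). Fu, Keita \& Hu (2022) proposed a maximum entry-wise deviation test of $(g_x,B_x)=(g_y,B_y)$ that allows many communities, assuming that both labels are recovered exactly. They left two problems open. One is to handle sparse networks and large $K$, where this assumption fails. The other is to decide whether a difference comes from $g$ or from $B$.

The second problem has been studied when the communities can be estimated. Li \& Li (2018) compared empirical singular subspaces. Gangrade et al. (2019) treated two communities by partial recovery, and asked about more communities and about tests that avoid recovery. The closest result is that of Brahma et al. (2026), who allow general connectivity matrices and obtain the minimax rate for fixed rank in sufficiently dense networks. Their assumptions put every signal eigenvalue above the Kesten--Stigum threshold by a factor much larger than $\sqrt{\log n}$. None of these results applies below the threshold. There, unknown connectivity is a serious obstacle, because subgraph counts depend on both the partitions and the spectra of $B_x$ and $B_y$. A change in one can imitate a change in the other.

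In this article, we address the two problems together. Let $A^x$ and $A^y$ be independent adjacency matrices on the same $n$ nodes, with parameters $(g_x,B_x)$ and $(g_y,B_y)$ and with $K$ communities each. The fraction of nodes that have moved is
\[
\mu(g_x,g_y)=\min_{\pi}\frac1n\,|\{i:g_x(i)\ne\pi(g_y(i))\}|,
\]
where $\pi$ ranges over permutations of $[K]$. We test
\begin{equation}\label{eq:problem}
H_0:\mu(g_x,g_y)=0\qquad\text{versus}\qquad H_1:\mu(g_x,g_y)\ge K^{-\theta},
\end{equation}
with $B_x$ and $B_y$ as nuisance parameters. For assortative models we identify a critical exponent $h\in(0,1)$. If $\theta<h$, a polynomial-time test has vanishing errors. If $\theta>h$, no low-degree polynomial separates the hypotheses, even weakly. For example, suppose that the Kesten--Stigum ratio of the pooled network is $1/9$, that the signal eigenvalues may vary by a factor of three, and that $K\le n^{1/4-\epsilon}$. Then the critical fraction is $K^{-2/3+o(1)}$.

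The test works as follows. Under $H_0$, the two edge-probability matrices share a $K$-dimensional range, while under $H_1$ their joint range is larger. We measure the excess by the trace of a polynomial in the two matrices, and estimate this trace by signed cycles of length of order $\log K$. The polynomial must be small on the unknown spectrum to control the bias, and not too large on the unit circle to control the variance. The best compromise gives $h$, and the dual problem gives the least favorable models.

Several tools come from earlier work. Cycle counts were used for block models by Mossel et al. (2015) and Banerjee (2018), and for spectrum estimation by Kong \& Valiant (2017). We compute them by color coding (Alon et al., 1995; Hopkins \& Steurer, 2017). The duality between polynomial approximation and moment matching is standard in functional estimation (Wu \& Yang, 2019), and Polyanskiy et al. (2017) combined it with complex analysis. Our lower bound starts from the recursion of Rush et al. (2023), which builds on Schramm \& Wein (2022). Skeja et al. (2026) used related certificates to obtain sharp thresholds for counting a fixed number of planted communities.

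Section \ref{method} presents the statistic, its null behavior, its power and its optimality. Section \ref{Extend} treats general spectra and unknown numbers of communities, and Section \ref{Discuss} discusses the scope of the results. The proofs are in the Appendix.

\section{A TWO-SAMPLE TEST FOR THE COMMUNITY MEMBERSHIPS}\label{method}

For $z\in\{x,y\}$, let $P_z$ be the $n\times n$ matrix with entries $(B_z)_{g_z(i)g_z(j)}$, including the diagonal. Let $\rho_z\in(0,1/2]$ be a baseline density, which we treat as given until Corollary \ref{cor}. With $J$ the all-ones matrix, set
\[
\sigma_z^2=n\rho_z(1-\rho_z),\qquad Z_z=\frac{A^z-\rho_zJ}{\sigma_z},\qquad H_z=\frac{P_z-\rho_zJ}{\sigma_z}.
\]
Let $\Pi_z$ be the orthogonal projection onto the span of the community indicators of $g_z$. Then $H_z=\Pi_zH_z\Pi_z$. We call the eigenvalues of $H_z$ on the range of $\Pi_z$ its \emph{community eigenvalues}. Throughout, $\|\cdot\|$ is the operator norm.

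Fix constants $\lambda_x,\lambda_y>0$, $\kappa>1$ and $C_0>1$, and write
\[
s=(\lambda_x^2+\lambda_y^2)^{1/2},\qquad b=\kappa s,\qquad \alpha_z=\lambda_z/s .
\]
We consider $s<1$ and make the following assumptions.

\begin{assumption}\label{A1}
For $z\in\{x,y\}$, $\|H_z\|\le\kappa\lambda_z$, and all but at most one of the community eigenvalues of $H_z$ are at least $\lambda_z$.
\end{assumption}

\begin{assumption}\label{A2}
Every community of $g_x$ and $g_y$ has between $n/(C_0K)$ and $C_0n/K$ nodes. Moreover, $K\to\infty$, $n\rho_x\to\infty$ and $n\rho_y\to\infty$.
\end{assumption}

Consider a planted partition with equal community sizes and probabilities $p>q$, centered at the mean entry of $P_z$. One community eigenvalue is zero, which explains the exception in Assumption \ref{A1}. The others equal $n(p-q)/(K\sigma_z)$, and their square is the Kesten--Stigum ratio. Thus $\mathrm{SNR}=s^2$ is the ratio guaranteed under $H_0$ for the pooled matrix
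\[
Z=\alpha_xZ_x+\alpha_yZ_y .
\]
It may be any positive constant below one. Assumption \ref{A1} concerns eigenvalues only. The matrices $H_x$ and $H_y$ need not commute, and $\rho_x$ and $\rho_y$ may have different orders. We write $\Theta_0$ and $\Theta_1(\theta)$ for the parameters that satisfy both assumptions and, respectively, $H_0$ and $H_1$ in \eqref{eq:problem}.

The critical exponent is
\[
h=\bbP\{\text{planar Brownian motion from $0$ hits the unit circle before the segment }[s,b]\}.
\]
It lies in $(0,1)$ and is nonincreasing in $\kappa$. The proof of Lemma \ref{lem:poly} shows that
\begin{equation}\label{eq:arctan}
h=\frac4\pi\arctan\sqrt{s}\qquad\text{when } b\ge1 .
\end{equation}

We now define the statistic. Fix $\delta\in(0,h)$. Lemma \ref{lem:poly} provides constants $\eta,c_1,c_2>0$ and, for large $K$, an even integer $j$ and a real polynomial $r(t)=\sum_kr_kt^k$ with these properties:
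\begin{enumerate}
\item[(R1)] $j\ge c_1\log K$, $\ j+\deg r\le c_2\log K$, and $\max(3\kappa,2/\lambda_x,2/\lambda_y)^j\le K^\delta$;
\item[(R2)] $r_0=1$ and $r_1=\dots=r_{j-1}=0$;
\item[(R3)] $0\le r\le1$ on $[0,b+\eta]$, and $r\le K^{-h+\delta}$ on $[s-\eta,b+\eta]$;
\item[(R4)] $|r|\le K^{1-h+\delta}$ on the closed unit disc and on $[-b-\eta,b+\eta]$.
\end{enumerate}
For $\ell\ge3$, define the signed cycle count
\[
\Cyc(Z_1,\dots,Z_\ell)=\sum_{i_1,\dots,i_\ell\ \mathrm{distinct}}Z_1(i_1,i_2)Z_2(i_2,i_3)\cdots Z_\ell(i_\ell,i_1).
\]
Writing $Z^{[k]}$ for a list of $k$ copies of $Z$, the test statistic is
\[
T_n=-K-\sum_{k\ge j}r_k\Cyc(Z^{[k]})+\sum_{z\in\{x,y\}}\Big(\frac2{\lambda_z}\Big)^j\sum_{k\ge0}r_k\Cyc(Z^{[k]},Z_z^{[j]}).
\]
It is a polynomial of degree $O(\log K)$ in the edge indicators. Its population version is
\begin{equation}\label{eq:Phi}
\Phi=\tr\{I-r(M)+r(M)G\}-K,\qquad M=\sum_z\alpha_zH_z,\qquad G=\sum_z(2H_z/\lambda_z)^j .
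\end{equation}
The term $\tr\{I-r(M)\}$ is a smoothed rank of $M$. The term $\tr\{r(M)G\}$ collects the signal that either network has in directions where $M$ is small.

\subsection{The Asymptotic Null Behavior}

We use one growth condition.

\begin{assumption}\label{A3}
$K\le n^{c}$ for a constant $c<1/(2+2c_2\log\max(1,b))$.
\end{assumption}

If $b\le1$, so that the whole pooled spectrum is at or below the threshold, this allows any $c<1/2$. For every $b$, it allows $K=n^{o(1)}$.

\begin{theorem}\label{thm:null}
Under Assumptions \ref{A1}--\ref{A3} and $H_0$, for all sufficiently large $n$,
\[
(\bbE T_n^2)^{1/2}\le K^{1-h+3\delta},
\]
uniformly over $\Theta_0$.
\end{theorem}

This leads to the rejection rule
\begin{equation}\label{eq:rule}
\text{Reject } H_0\quad\text{if}\quad T_n>K^{1-h+4\delta}.
\end{equation}
No estimate of a label or of a connectivity matrix is used.

\subsection{The Asymptotic Power}

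\begin{theorem}\label{thm:power}
Under Assumptions \ref{A1}--\ref{A3}, for all sufficiently large $n$ and uniformly over the parameters,
\[
\Phi\ge\frac{K\mu(g_x,g_y)}{8C_0}-K^{1-h+3\delta},\qquad \{\bbE(T_n-\Phi)^2\}^{1/2}\le K^{1-h+3\delta}.
\]
\end{theorem}

The moved nodes may be concentrated in a few communities or scattered over all of them.

\begin{corollary}\label{cor}
Let $0<\theta<h$ and $\delta=(h-\theta)/5$. Under Assumptions \ref{A1}--\ref{A3}, the rule \eqref{eq:rule} satisfies
\[
\sup_{\Theta_0}\bbP\{\text{reject}\}\to0,\qquad \inf_{\Theta_1(\theta)}\bbP\{\text{reject}\}\to1 .
\]
The same holds for a randomized version that runs in time polynomial in $n$. If $\rho_z$ is the unknown mean edge probability, both versions may use the observed edge density in its place.
\end{corollary}

\subsection{The Optimality of the Exponent}

\begin{theorem}\label{thm:lower}
Let $\theta>h$. Suppose that $K\to\infty$, $n\rho_x\to\infty$, $n\rho_y\to\infty$, and that $D\ge1$ satisfies $KD^3=o(n^{1/4})$. For large $n$, there are priors supported on $\Theta_0$ and $\Theta_1(\theta)$ whose mixture laws $\bbP_0$ and $\bbP_1$ satisfy
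\begin{equation}\label{eq:adv}
\sup_f\frac{|\bbE_1f-\bbE_0f|}{\sqrt{\Var_0f}}\to0 .
\end{equation}
The supremum is over nonconstant functions of $(A^x,A^y)$ given by polynomials of degree at most $D$.
\end{theorem}

When $\theta<h$, Theorems \ref{thm:null} and \ref{thm:power} show that $f=T_n$ makes the ratio in \eqref{eq:adv} diverge for every pair of priors. Hence $h$ is the exact exponent for low-degree tests. This holds for $K\le n^{1/4-\epsilon}$ if $b\le1$, and for $K=n^{o(1)}$ if $b>1$. Raising the degree from $O(\log K)$ to a small power of $n$ does not improve it.

Under the two priors that we construct, the connectivity matrices of each network are the same up to relabeling. The null prior imitates the movement of nodes by changing which communities of one network are cohesive in the other.

\section{EXTENSION}\label{Extend}

For changes of constant size, much weaker conditions suffice. Allow unknown and possibly different numbers of communities $K_x$ and $K_y$, and define
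\[
d(g_x,g_y)=\frac{\|\Pi_x-\Pi_y\|_F^2}{K_x+K_y}\in[0,1].
\]
This distance vanishes exactly when the partitions agree. Under Assumption \ref{A2}, it is within constant factors of $\mu(g_x,g_y)$, by Lemma \ref{lem:dist}.

Given a constant $\Lambda$ and an integer $k$, let $f(t)=1-(1-t^2/(4\Lambda^2))^k$. Expand the numerator and the denominator of
\[
\frac{\tr\{f(H_x)-f(H_y)\}^2}{\tr\{f(H_x)^2+f(H_y)^2\}}
\]
into traces of products, each of which has at least four factors. Let $\widehat d$ be obtained by replacing each trace by the corresponding cycle count of $Z_x$ and $Z_y$.

\begin{theorem}\label{thm:est}
Fix $0<\lambda\le\Lambda$ and $\epsilon>0$. Suppose that $K=\max(K_x,K_y)\to\infty$, that the smallest community size diverges, and that $n\rho_x$ and $n\rho_y$ are bounded away from zero. Suppose also that $\|H_z\|\le\Lambda$ and that all but $o(K)$ community eigenvalues of $H_z$ have absolute value at least $\lambda$. Then there is $k=k(\lambda,\Lambda,\epsilon)$ such that
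\[
\bbP\{|\widehat d-d(g_x,g_y)|>\epsilon\}\to0 .
\]
The estimator is computable in polynomial time, and the baselines may be estimated as in Corollary \ref{cor}.
\end{theorem}

For balanced partitions, this allows every diverging $K=o(n)$. It includes bounded-degree planted partitions in which a node has, on average, fewer than one excess neighbor in its own community. For these, Chin et al. (2025, Theorem 1.7) proved that no algorithm recovers a positive fraction of the labels from one network. The distance between two such partitions can still be estimated.

\section{DISCUSSION}\label{Discuss}

We have shown that a difference between two networks can be attributed to their memberships without estimating those memberships, and have found the exact low-degree rate for assortative models.

The exponent $h$ describes a computational limit. If all edge probabilities are $O(\rho_z)$ and $K\le\sqrt n$, exhaustive least squares estimates $H_z$ with squared Frobenius error $O(\log K)$ (Klopp et al., 2017). Comparing leading eigenspaces then detects fractions much larger than $\log K/K$. The priors of Theorem \ref{thm:lower} are of this kind when $n\rho_z\ge K^2$. Theorem \ref{thm:lower} is unconditional as a statement about polynomials. For general polynomial-time algorithms it is evidence of hardness, but not a proof.

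Several questions remain. The test \eqref{eq:rule} takes $K$ and the spectral bounds as inputs, and we have not obtained a null limit law or studied its finite-sample performance. We also do not know the sharp exponent when the eigenvalues have both signs, when $K$ exceeds $n^{1/4}$, or in degree-corrected models.

\section{APPENDIX}

We first prove five lemmas. The letter $C$ denotes constants that depend only on the fixed parameters. The first lemma is a version of the equivalence of partition distances studied by Meil\u{a} (2012).

\begin{lemma}\label{lem:dist}
If $K_x=K_y=K$ and the community sizes are as in Assumption \ref{A2}, then $\mu/(4C_0)\le d\le2C_0\mu$.
\end{lemma}

\begin{proof}
Let $n_{uv}$ count the nodes with $g_x=u$ and $g_y=v$, with margins $n_u^x$ and $n_v^y$. Then $Kd=K-\sum_{u,v}n_{uv}^2/(n_u^xn_v^y)$, so
\[
2Kd=\sum_{u,v}n_{uv}\Big\{\frac{1-n_{uv}/n_v^y}{n_u^x}+\frac{1-n_{uv}/n_u^x}{n_v^y}\Big\}.
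\]
The cells with $n_{uv}>\max(n_u^x,n_v^y)/2$ form a partial matching. The other cells therefore contain at least $\mu n$ nodes, and for each of them the bracket is at least $K/(2C_0n)$. This gives the lower bound. After an optimal relabeling,
$Kd\le\sum_u\{(1-n_{uu}/n_u^x)+(1-n_{uu}/n_u^y)\}\le2C_0K\mu$.
\end{proof}

\begin{lemma}\label{lem:poly}
For every $\delta\in(0,h)$, there are $\eta,c_1,c_2>0$ such that, for all large $K$, an even integer $j$ and a real polynomial $r$ satisfy (R1)--(R4).
\end{lemma}

\begin{proof}
\emph{Step 1: an analytic function.} If $b\ge1$, set
\[
U(\zeta)=\frac4\pi\arctan\sqrt{\frac{s-\zeta}{1-s\zeta}} .
\]
The square root maps the unit disc minus $[s,1)$ onto the right half disc. Hence $0<\operatorname{Re}U<1$, with boundary values $0$ on the slit and $1$ on the circle. Thus $U(0)=h$, which proves \eqref{eq:arctan}. For every $N>0$, $\cosh(NU)$ is an even function of the square root, so it is analytic in the whole disc.

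If $b<1$, let $U$ map the upper half disc conformally onto a rectangle $\{0<\operatorname{Re}U<1,\ -\tau<\operatorname{Im}U<0\}$, sending $-1,s,b,1$ to $1,0,-i\tau,1-i\tau$. By reflection, $\operatorname{Re}U$ extends harmonically to the slit disc with the same boundary values as before. So again $U(0)=h$. If $N$ is a multiple of $\pi/\tau$, then $\cosh(NU)$ is real on $(-1,1)$ and extends analytically to the disc by reflection.

In both cases, for arbitrarily large $N$, the function $f_0=\cosh(NU)/\cosh(Nh)$ is analytic in the disc and real on $(-1,1)$. It satisfies $f_0(0)=1$, $f_0'(0)<0$ and $0<f_0<1$ on $(0,s]$. Moreover,
\[
|f_0|\le2e^{-Nh}\ \text{ on }[s,b]\cap(0,1),\qquad |f_0|\le2e^{N(1-h)}\ \text{ in the disc}.
\]
Fix such an $N$, large and independent of $K$.

\emph{Step 2: a fixed polynomial.} Let $\Sigma$ be the union of the closed unit disc and $[-b-\eta,b+\eta]$. For $\beta<1$, let $f_1(\zeta)=f_0(\beta\zeta)$ on the disc, continued along the real axis by the constants $f_0(\pm\beta)$. If $\eta$ and $1-\beta$ are small, continuity gives $|f_1|\le3e^{-Nh}$ on $[s-\eta,b+\eta]$ and $|f_1|<1$ on $(0,b+\eta]$.

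Mergelyan's theorem (Rudin, 1987, Theorem 20.5) states that, on a compact set with connected complement, a continuous function that is analytic in the interior is a uniform limit of polynomials. Apply it to $f_1$ on $\Sigma$. By symmetrizing and rescaling, the approximants may be taken real and equal to $1$ at $0$. Their derivatives converge uniformly near $0$, where $f_1'<0$. So a sufficiently accurate approximant $p$ satisfies
\[
|p|\le1\ \text{on }[0,b+\eta],\quad |p|\le4e^{-Nh}\ \text{on }[s-\eta,b+\eta],\quad |p|\le4e^{N(1-h)}\ \text{on }\Sigma .
\]

\emph{Step 3: amplification.} Let $k=\lceil\log K/(2N)\rceil$, $j=2\lceil\delta k/8\rceil$ and
\[
r=\sum_{i<j}\binom ki(1-p^2)^ip^{2(k-i)} .
\]
Then $1-r$ is divisible by $(1-p^2)^j$, which gives (R2). On $[0,b+\eta]$, $r$ is a binomial probability. On $[s-\eta,b+\eta]$,
\[
r\le32^ke^{-2Nh(k-j)}=O\big(K^{-h+\delta/4+(\log32)/(2N)}\big).
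\]
On $\Sigma$, $|r|\le(1+2|p|^2)^k=O(K^{1-h+(\log33)/(2N)})$. Finally, $j=\delta\log K/(8N)+O(1)$ and $\deg r\le2k\deg p$. So (R1), (R3) and (R4) hold if $N$ was chosen large enough.
\end{proof}

\begin{lemma}\label{lem:pop}
Suppose that Assumption \ref{A1} holds and $K\to\infty$. Let $H_z'=\Pi_zH_z'\Pi_z$ be symmetric with $\|H_z'-H_z\|=o(1)$, and define $\Phi'$ by \eqref{eq:Phi} with $H_z'$ in place of $H_z$. Then
\[
\Phi'\ge Kd/2-CK^{1-h+2\delta}.
\]
Under $H_0$, also $\Phi'\le CK^{1-h+2\delta}$.
\end{lemma}

\begin{proof}
Form $M$ and $G$ from the $H_z'$. Let $v_z$ be a unit eigenvector, in the range of $\Pi_z$, for the smallest community eigenvalue of $H_z'$. For large $n$, we have $\|M\|\le b+\eta$ and $\|G\|\le2(3\kappa)^j\le2K^\delta$. Since $j$ is even,
\[
G\succeq\Pi_x+\Pi_y-v_xv_x^\top-v_yv_y^\top\succeq0 .
\]
The quadratic form of $M$ is nonnegative on $\{v_x,v_y\}^\perp$, so $M$ has at most two negative eigenvalues. Let $R$ equal zero on their eigenvectors and $r(M)$ on the orthogonal complement. By (R4), replacing $r(M)$ by $R$ changes $\Phi'$ by at most $CK^{1-h+2\delta}$. By (R3), $0\preceq R\preceq I$.

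Use an eigenbasis of $\Pi_x+\Pi_y$, with eigenvalues $\nu_i\in[0,2]$. Then
\begin{align*}
\tr(I-R+RG)+2&\ge\sum_i(1-R_{ii}+R_{ii}\nu_i)\ge\sum_i\min(1,\nu_i)\\
&\ge\sum_i(\nu_i-\nu_i^2/4)=K+Kd/2,
\end{align*}
because $\sum_i\nu_i=2K$ and $\sum_i\nu_i^2=4K-2Kd$.

Under $H_0$, the matrices $M$, $G$ and $I-R$ are supported on the common $K$-dimensional range, so $\tr(I-R)\le K$. For unit vectors in this range that are orthogonal to $v_x$ and $v_y$, the form of $M$ is at least $\sum_z\alpha_z\lambda_z-o(1)=s-o(1)$. Hence at least $K-2$ eigenvalues of $M$ lie in $[s-\eta,b+\eta]$, and $\tr(RG)\le2K^\delta(2+K^{1-h+\delta})$.
\end{proof}

\begin{lemma}\label{lem:cyc}
Let $\ell\ge3$ and $\gamma\ge1/n$. For $k\le\ell$, let $Z_k=H_k+W_k$ off the diagonal, where all matrices are symmetric and $H_k$ is deterministic. Suppose that the vectors $(W_k(i,i'))_{k\le\ell}$ are centered and independent over pairs $i<i'$, and that $\bbE W_k(i,i')^2\le V_k(i,i')$ for symmetric matrices $V_k$ with nonnegative entries. Suppose further that $\|H_k\|\le\Lambda$ and $\|V_k\|\le\Lambda^2$, that the rows of $H_k$ have Euclidean norm at most $\Lambda\sqrt\gamma$, and that its entries are at most $\Lambda\gamma$ in absolute value. Let
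\[
\mathcal E=\Cyc(Z_1,\dots,Z_\ell)-\tr(H_1\cdots H_\ell).
\]
\begin{enumerate}
\item[(i)] If $\omega=\ell^5n\gamma^2\le1/4$, then $(\bbE\mathcal E^2)^{1/2}\le\{2\ell\tr(V_1\cdots V_\ell)\}^{1/2}+5\Lambda^\ell\sqrt\omega$.
\item[(ii)] If all $H_k$ and $V_k$ have rank at most $K'$, then $\bbE\mathcal E^2\le C_{\ell,\Lambda}(K'+K'^2\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every entry of a product of $p\ge1$ of the $H_k$ is at most $\gamma\Lambda^p$ in absolute value. Expand the cycle count as $\sum_ST_S$, where $S\subseteq[\ell]$ is the set of edges of the cycle at which $W_k$ is chosen. Call a position on the cycle \emph{pinned} if it is an endpoint of an edge in $S$, and \emph{free} otherwise. Then
\[
T_S=\sum_{\mathbf i}c_S(\mathbf i)\prod_{k\in S}W_k(i_k,i_{k+1}).
\]
Here $\mathbf i$ assigns distinct nodes to the pinned positions, and $c_S(\mathbf i)$ sums the $H$ factors over all completions to $\ell$ distinct nodes.

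Let $S\ne[\ell]$ consist of $a\ge0$ arcs. To remove the distinctness constraint in $c_S$, use
\[
\one\{i_1,\dots,i_\ell\text{ distinct}\}=\det\big(\one\{i_k=i_{k'}\}\big)=\sum_\pi\operatorname{sgn}(\pi)\prod_k\one\{i_k=i_{\pi(k)}\}.
\]
At most $\ell^{2t}$ permutations have $\ell-t$ orbits, since each is a product of $t$ transpositions. A permutation with two pinned positions in one orbit contributes zero. Otherwise, let $f$ free positions lie in nontrivial orbits, and let $q$ nontrivial orbits have no pinned position. Then $t=f-q$ and $q\le t$. The pinned positions and these $f$ positions cut the $H$ edges into $a+f$ paths, except when $a=t=0$. Summing over the other free positions turns each path into a matrix entry. The contribution of $\pi$ is therefore at most
\[
n^q\gamma^{a+f}\Lambda^{\ell-|S|}\le\gamma^a(n\gamma^2)^t\Lambda^{\ell-|S|}.
\]
The term $a=t=0$ is $\tr(H_1\cdots H_\ell)$. Summing over $\pi$ gives
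\[
|T_\emptyset-\tr(H_1\cdots H_\ell)|\le\Lambda^\ell\sqrt\omega,\qquad |c_S|\le2\gamma^a\Lambda^{\ell-|S|}\quad(a\ge1).
\]

Summands of $T_S$ that use different sets of node pairs are orthogonal. For $a\ge1$, each set arises from at most $2^aa!\le\ell^a$ assignments. Summing the $V$ factors along an arc of length $p$ gives at most $n\Lambda^{2p}$. By the Cauchy--Schwarz inequality,
\[
\bbE T_S^2\le4\Lambda^{2\ell}(\ell n\gamma^2)^a .
\]
At most $\ell^{2a}$ sets $S$ have $a$ arcs, so these terms have total $L^2$ norm at most $2\Lambda^\ell\sum_{a\ge1}\omega^{a/2}\le4\Lambda^\ell\sqrt\omega$. For $S=[\ell]$, each set of pairs arises from $2\ell$ assignments, so $\bbE T_S^2\le2\ell\tr(V_1\cdots V_\ell)$.

(ii) Give the nodes independent uniform colors $\chi(i)\in[\ell]$, and let $D_k=\ell\diag(\one\{\chi(i)=k\})$. The cycle count is the average over $\chi$ of $\tr(D_1Z_1\cdots D_\ell Z_\ell)$. By Jensen's inequality, it suffices to bound the mean squared error of this variable.

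Its mean given $\chi$ is $\tr(D_1H_1\cdots D_\ell H_\ell)$. Replace the $D_k$ by $I$ one at a time. With $H_0=H_\ell$ in this paragraph, the $k$th step costs at most $C\sqrt{K'}\|H_{k-1}(D_k-I)H_k\|_F$. Independence of the colors gives
\[
\bbE\|H_{k-1}(D_k-I)H_k\|_F^2\le\ell\sum_i\|H_{k-1}e_i\|^2\|H_ke_i\|^2\le\ell\Lambda^4K'\gamma .
\]

Given $\chi$, expand over nonempty $S$ as before. Colors determine positions, so the summands for a given $S$ are orthogonal. Their total variance is at most $\ell^{2\ell}$ times the trace of a cyclic product. This product has a factor $V_k$ for each $k\in S$. For each arc outside $S$, it has the entrywise square of the product of the $H$ and $D$ matrices along that arc. The entrywise square of a matrix $F$ has norm at most $\|F\|^2$, being a submatrix of $F\otimes F$. Thus all factors have bounded norm and at least one has rank at most $K'$. The trace is at most $CK'$.
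\end{proof}

\begin{lemma}\label{lem:match}
Let $\mathcal I\subset(0,1)$ be a fixed nondegenerate compact interval. Let $h'$ be the probability that planar Brownian motion from $0$ hits the unit circle before $\mathcal I$. Let $N=\lfloor K/4\rfloor$, and let $m=o(K^{1-h'})$ be a positive integer. For large $K$, there are $p_1,\dots,p_N,q_1,\dots,q_{N-m}\in\mathcal I$ such that
\[
\sum_{k\ge1}\Delta_k^2\to0,\qquad\text{where }\Delta_k=\sum_ip_i^k-\sum_iq_i^k .
\]
\end{lemma}

\begin{proof}
For a real polynomial $f=\sum_kf_kt^k$, write $\|f\|_{\mathcal I}=\max_{\mathcal I}|f|$ and $\|f\|_2^2=\sum_kf_k^2$. On the circle, the exit distribution from the slit disc has mass $h'$ and is dominated by the uniform distribution. Subharmonicity of $\log|f|$ and Jensen's inequality give
\[
\log|f(0)|\le(1-h')\log\|f\|_{\mathcal I}+\frac{h'}2\log\frac{\|f\|_2^2}{h'} .
\]
Hence
\[
|f(0)|\le2\|f\|_{\mathcal I}^{1-h'}\|f\|_2^{h'}\le2K^{h'}\big(\|f\|_{\mathcal I}+\|f\|_2/K\big).
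\]
Apply the Hahn--Banach theorem in $C(\mathcal I)\oplus\ell^2$. There are a signed measure $\nu$ on $\mathcal I$ with total variation at most $2K^{h'}$, and a sequence $e$ with $\|e\|_2\le2K^{h'-1}$, such that $f(0)=\int f\,d\nu+\sum_ke_kf_k$ for all $f$. The measure $\nu'=m\nu/(1-e_0)$ has mass $m$ and total variation $o(K)$. Its moments of orders $k\ge1$ have $\ell^2$ norm $o(1)$.

Add $N-\nu'_+(\mathcal I)\ge N/2$ times the uniform distribution on $\mathcal I$ to each of $\nu'_+$ and $\nu'_-$. The resulting measures have masses $N$ and $N-m$, and their difference is $\nu'$. Cut each into consecutive pieces of unit mass, splitting atoms if necessary. Each piece lies in an interval of length at most $2/N$. Let the $p_i$ and $q_i$ be the barycenters of the pieces. By Taylor's formula, this preserves the first moments and changes each $k$th moment by at most $2k^2(\max\mathcal I)^{k-2}/N$. These errors have $\ell^2$ norm $O(1/N)$.
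\end{proof}

\subsection{Proofs of Theorems \ref{thm:null} and \ref{thm:power}}

For use in Corollary \ref{cor}, we allow a small perturbation. For $|u_z|,|v_z|\le n^{-1/3}$, replace $Z_z$ by $(1+u_z)Z_z+v_zJ/n$, and $H_z$ by $H_z'=(1+u_z)H_z+v_zJ/n$. Denote the resulting quantities by $T_n(u,v)$ and $\Phi(u,v)$.

We apply Lemma \ref{lem:cyc}(i) with $\gamma=C_0K/n$. The row and entry bounds follow from $H_z'=\Pi_zH_z'\Pi_z$ and $\|\Pi_ze_i\|^2\le\gamma$. They pass to the pooled matrix because $\sum_z\alpha_z\kappa\lambda_z=b$. Concavity of $p(1-p)$ shows that the entrywise variances of $Z_z$ are bounded by the nonnegative matrix
\begin{equation}\label{eq:V}
V_z=J/n+(1-2\rho_z)H_z/\sigma_z .
\end{equation}
Since the networks are independent, those of $Z$ are bounded by $\alpha_x^2V_x+\alpha_y^2V_y$. Each of these matrices is $J/n$ plus a matrix of rank at most $2K$ and norm at most $\epsilon_n=b/\min_z\sigma_z\to0$. The perturbation multiplies the variance bounds by $1+o(1)$. We may therefore take $\Lambda=\max(1,b)+o(1)$.

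Every cycle in $T_n$ has length $\ell\in[c_1\log K,c_2\log K]$. In the expansion of $V_1\cdots V_\ell$, each term containing $J/n$ has rank at most one. Thus
\[
\tr(V_1\cdots V_\ell)\le e^{o(\ell)}\{(1+\epsilon_n)^\ell+2K\epsilon_n^\ell\}=K^{o(1)}.
\]
By Assumption \ref{A3},
\[
\Lambda^\ell\sqrt\omega\le K^{1+c_2\log\max(1,b)+o(1)}/\sqrt n\to0 .
\]
So each cycle count has $L^2$ error at most $K^{o(1)}$. Cauchy's estimate and (R4) give $|r_k|\le K^{1-h+\delta}$. With (R1), this yields
\begin{equation}\label{eq:err}
\big[\bbE\{T_n(u,v)-\Phi(u,v)\}^2\big]^{1/2}\le K^{1-h+2\delta+o(1)},
\end{equation}
uniformly in $(u,v)$ and in the parameters. Both theorems follow from \eqref{eq:err} at $u=v=0$ and Lemmas \ref{lem:dist} and \ref{lem:pop}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

On $\Theta_1(\theta)$ we have $K\mu\ge K^{1-h+5\delta}$. The first assertion follows from Chebyshev's inequality.

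\emph{Computation.} For a cycle count of length $\ell$, color the nodes independently and uniformly with $\ell$ colors. Let $\Cyc_\chi$ be the sum over tuples whose colors are all different. Its average over colorings is $(\ell!/\ell^\ell)\Cyc$, and $\ell!/\ell^\ell\ge e^{-\ell}$. If $D_U$ is the coordinate projection onto the nodes with colors in $U$, inclusion--exclusion gives
\[
\Cyc_\chi=\sum_{U\subseteq[\ell]}(-1)^{\ell-|U|}\tr(D_UZ_1\cdots D_UZ_\ell).
\]
This takes $O(2^\ell\ell n^3)=n^{O(1)}$ operations.

Now expand $\Cyc_\chi$ as in Lemma \ref{lem:cyc}(i). The same identity bounds the coefficient for a set $S$ with $a\ge1$ arcs by $2^\ell\gamma^a\Lambda^{\ell-|S|}$, and the constant term by $2^\ell n\gamma\Lambda^\ell$. The variance calculation of that lemma then gives $\bbE\Cyc_\chi^2\le n^{O(1)}$. Averaging $(\ell^\ell/\ell!)\Cyc_\chi$ over polynomially many independent colorings therefore approximates $\Cyc$ with mean squared error at most one. So \eqref{eq:err} also holds for the randomized statistic.

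\emph{Estimated baselines.} Using the observed density $\widehat\rho_z$ amounts to taking $u_z=\sigma_z/\widehat\sigma_z-1$ and $v_z=n(\rho_z-\widehat\rho_z)/\widehat\sigma_z$. Both are $O_p(n^{-1/2})$, because $\Var\widehat\rho_z\le2\rho_z/\{n(n-1)\}$.

For either version of the statistic, $T_n(u,v)-\Phi(u,v)$ is a polynomial of degree $L=O(\log K)$ in four variables. By expansion in Legendre polynomials, the supremum of its square over the box $|u_z|,|v_z|\le n^{-1/3}$ is at most $(L+1)^8$ times the average of its square. Hence \eqref{eq:err} holds with the supremum over the box inside the expectation. Lemma \ref{lem:pop} applies throughout the box, which completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: the two models.} Since $\Theta_1(\theta)$ grows with $\theta$, we may assume $\theta<1$. Planar Brownian motion does not hit single points. So we can choose a compact interval $\mathcal I\subset(s,\min(b,1))$ whose exponent $h'$ in Lemma \ref{lem:match} is below $\theta$. Fix $t_0\in\mathcal I$ and $\beta<1$ with $\beta\mathcal I\subset(s,b)$. Apply Lemma \ref{lem:match} with $m=\lceil2K^{1-\theta}\rceil$.

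Give each $u\in[K]$ a type $(t_u^x,t_u^y)$ from the following lists:
\begin{align*}
\text{model 0:}&\quad(p_i,t_0)_{i\le N},\ \ (t_0,p_i)_{i\le N},\ \ (q_i,q_i)_{i\le N-m};\\
\text{model 1:}&\quad(q_i,t_0)_{i\le N-m},\ \ (t_0,q_i)_{i\le N-m},\ \ (p_i,p_i)_{i\le N}.
\end{align*}
All remaining communities have type $(t_0,t_0)$. There are $K-3N+m$ of them in model 0 and $K-3N+2m$ in model 1. In model 1, call $m+1$ of these communities \emph{mixed}.

The labels $\xi_i=(g_x(i),g_y(i))$ are independent over nodes, and $g_x(i)$ is uniform on $[K]$. If $g_x(i)$ is mixed, draw $g_y(i)$ independently and uniformly from the mixed communities. Otherwise, set $g_y(i)=g_x(i)$. Thus $g_y(i)$ is also uniform.

On the $L^2$ space of one label, define the self-adjoint operators
\[
E_zf=\beta\alpha_zt^z_{g_z}\,\bbE[f\mid g_z],\qquad \cK_z=QE_zQ,
\]
where $Q=I-Q_0$ and $Q_0$ projects onto the constants. If $u$ and $u'$ are the $z$-coordinates of $\xi$ and $\xi'$, the kernel of $\cK_z$ is
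\[
\cK_z(\xi,\xi')=\beta\alpha_z\big(Kt_u^z\one\{u=u'\}-t_u^z-t_{u'}^z+\bar t^z\big),\qquad \bar t^z=K^{-1}\sum_ut_u^z .
\]
Set $P_z(i,i')=\rho_z+\sigma_z\cK_z(\xi_i,\xi_{i'})/n$. This is a block model with labels $g_z$. Its probabilities lie between $\tau_z^-=\rho_z-2\sigma_z/n$ and $\tau_z^+=\rho_z+(K+1)\sigma_z/n$, and
\begin{equation}\label{eq:tau}
\tau_z^-/\rho_z\to1,\qquad(1-\tau_z^+)/(1-\rho_z)\to1 .
\end{equation}
Until Step 5, $\bbE_0$ and $\bbE_1$ refer to these two models.

\emph{Step 2: traces of words.} For a word $w=w_1\cdots w_\ell$ in the letters $x$ and $y$, let $E_w$ and $\cK_w$ be the corresponding products, and let $\beta_w=\beta^\ell\prod_k\alpha_{w_k}$. Note that $\sum_{|w|=\ell}\beta_w^2=\beta^{2\ell}$. Superscripts will indicate the model.

Suppose that $w$ has $a$ letters $x$ and $a'$ letters $y$. Each unmixed community contributes $\beta_w(t_u^x)^a(t_u^y)^{a'}$ to $\tr E_w$. On the mixed part, each conditional expectation has rank $m+1$, and their product is a projection of rank one. So that part contributes $(m+1)\beta_wt_0^\ell$ if $aa'=0$, and $\beta_wt_0^\ell$ otherwise. Comparing the two lists, with the convention $\Delta_0=0$, gives in all cases
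\[
\tr E_w^{(0)}-\tr E_w^{(1)}=\beta_w\big(t_0^{a'}\Delta_a+t_0^a\Delta_{a'}-\Delta_\ell\big).
\]
For each $\ell$, the weights $\binom\ell a\alpha_x^{2a}\alpha_y^{2a'}$ sum to one. Therefore
\begin{equation}\label{eq:trE}
\sum_w\beta^{-|w|}\big(\tr E_w^{(0)}-\tr E_w^{(1)}\big)^2\le3\Big(\frac2{1-t_0^2}+1\Big)\sum_{k\ge1}\Delta_k^2\to0 .
\end{equation}

Replacing the factors $Q$ by $I$ from left to right gives
\[
\cK_w=E_w-\sum_{k=0}^\ell E_{w_1}\cdots E_{w_k}\,Q_0\,(E_{w_{k+1}}Q)\cdots(E_{w_\ell}Q).
\]
The norm of $E_z$ is at most $\beta\alpha_z$ on both $L^2$ and $L^\infty$. So each subtracted term has a kernel $\phi(\xi)\phi'(\xi')$ with $\|\phi\|_\infty\|\phi'\|_2\le\beta_w$. It follows that $|\tr\cK_w-\tr E_w|\le(\ell+1)\beta_w$, and we have
\begin{equation}\label{eq:ker}
\max_\xi\bbE_{\xi'}|\cK_w(\xi,\xi')|\le(\ell+2)\beta_w,\qquad\max_{\xi,\xi'}|\cK_w(\xi,\xi')|\le K\beta_w .
\end{equation}
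The second bound holds because $\|\cK_w\|\le\beta_w$ and the kernel depends on each argument only through a community of probability $1/K$.

Expanding every $Q$ shows that $\tr\cK_w-\tr E_w$ is a fixed polynomial in finitely many numbers $\langle1,E_v1\rangle$. If the word $v$ has $a$ letters $x$ and $a'$ letters $y$, this number equals $\beta_vK^{-1}\sum_u(t_u^x)^a(t_u^y)^{a'}$ in either model. It is bounded, and its two values differ by $O(m/K)=o(1)$. By dominated convergence and \eqref{eq:trE},
\begin{equation}\label{eq:trK}
\sum_w\beta^{-|w|}\big(\tr\cK_w^{(0)}-\tr\cK_w^{(1)}\big)^2\to0 .
\end{equation}

\emph{Step 3: a certificate.} This step follows the method of Rush et al. (2023). An \emph{edge} $e$ is now a pair of nodes together with a letter $z$, so a set $F$ of edges is a multigraph. Let $Y_e=n(A_e-\rho_z)/\sigma_z$ and $Y^F=\prod_{e\in F}Y_e$. Then
\[
M_\iota(F):=\bbE_\iota Y^F=\bbE_\iota\prod_{(\{i,i'\},z)\in F}\cK_z(\xi_i,\xi_{i'}),\qquad\iota\in\{0,1\}.
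\]
Define $c(F)$ by the triangular system $M_1(F)=\sum_{F'\subseteq F}c(F')M_0(F\setminus F')$. Its solution is
\begin{equation}\label{eq:c}
c(F)=\sum_{k\ge0}(-1)^k\sum M_1(F_0)M_0(F_1)\cdots M_0(F_k).
\end{equation}
The inner sum is over ordered partitions $F=F_0\sqcup\dots\sqcup F_k$ in which only $F_0$ may be empty.

In model 0, write $A_e=\one\{U_e\le P_e\}$, with independent uniform variables $U_e$ that are independent of the labels. Set
\[
\psi_e=\frac{\sigma_z}n\Big(\frac{\one\{U_e\le\tau_z^-\}}{\tau_z^-}-\frac{\one\{U_e>\tau_z^+\}}{1-\tau_z^+}\Big).
\]
These variables are independent and centered, and $\bbE_0[Y_e\psi_e\mid\xi_1,\dots,\xi_n]=1$. By \eqref{eq:tau}, $\bbE\psi_e^2\le1/(\beta n)$ for large $n$. Conditioning on the labels gives
\[
\bbE_0[Y^F\psi^{F'}]=\one\{F'\subseteq F\}\,M_0(F\setminus F').
\]
Thus $\Psi=\sum_{|F|\le D}c(F)\psi^F$ satisfies $\bbE_0[f\Psi]=\bbE_1f$ for every $f$ of degree at most $D$. By the Cauchy--Schwarz inequality, the ratio in \eqref{eq:adv} is at most $\sqrt{\Var\Psi}$.

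Both $M_0$ and $M_1$ are multiplicative over vertex-disjoint unions. By uniqueness in the triangular system, so is $c$. Hence
\begin{equation}\label{eq:conn}
1+\Var\Psi\le\exp\Big\{\sum_{F\text{ connected},\ 1\le|F|\le D}c(F)^2(\beta n)^{-|F|}\Big\}.
\end{equation}

\emph{Step 4: the sum over connected multigraphs.} Since $\cK_z1=0$, we have $M_\iota(F)=0$ whenever $F$ has a vertex of degree one. By \eqref{eq:c}, the same holds for $c(F)$.

If $F$ is a cycle with word $w$, possibly of length two, then $c(F)=\tr\cK_w^{(1)}-\tr\cK_w^{(0)}$. Each word corresponds to at most $n^{|w|}$ cycles. By \eqref{eq:trK}, cycles contribute $o(1)$ to the sum in \eqref{eq:conn}.

Every remaining $F$ has minimum degree at least two, and has $t$ more edges than vertices, with $1\le t\le D$. It has $v\le2t$ vertices of degree at least three. These are joined by $k=v+t\le3t$ paths, possibly closed, whose interior vertices have degree two. In a nonzero term of \eqref{eq:c}, each part is a union of whole paths. So there are at most $(k+1)^k$ such terms.

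Within a part, integrate out the interior vertices, so that each path becomes a kernel $\cK_w$. Choose a spanning forest of the resulting multigraph. Bound the paths outside the forest by the second inequality in \eqref{eq:ker}. Then integrate the forest from its leaves, using the first inequality. The number of paths outside the forest is the dimension of the cycle space of the part. Cycle spaces of edge-disjoint parts are linearly independent, so these dimensions sum to at most $t+1$. Thus
\[
|c(F)|\le(k+1)^kK^{t+1}\prod_{\text{paths }w}(|w|+2)\beta_w .
\]

To specify $F$, choose the $v$ vertices, the endpoints of each path, its word $w$ and its $|w|-1$ interior vertices. The contribution of a given $t$ is at most
\[
\sum_{v\le2t}n^vv^{2k}(k+1)^{2k}K^{2t+2}\Big\{\frac1n\sum_{\ell\ge1}(\ell+2)^2\beta^\ell\Big\}^k\le\Big(\frac{CD^{12}K^4}n\Big)^t .
\]
Since $KD^3=o(n^{1/4})$, the sum over $t$ tends to zero. Hence $\Var\Psi\to0$.

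\emph{Step 5: the supports.} Fix a small $\epsilon_0>0$. In each model, let $\Omega$ be the event that the count of every label value is within a factor $1\pm\epsilon_0$ of its mean. Every value has probability at least $K^{-2}$. So the Chernoff bound gives $\bbP(\Omega^c)\le e^{-c'\sqrt n}$ for some $c'>0$.

The community eigenvalues of $H_z$ are those of $S^{1/2}LS^{1/2}$. Here $S=\diag(Kn_u^z/n)$, and $L$ is $\beta\alpha_z\diag(t_u^z)$ multiplied on both sides by the projection orthogonal to the constant vector. The matrix $L$ has one zero eigenvalue and $K-1$ eigenvalues in $\alpha_z\beta\mathcal I$, a compact subset of $(\lambda_z,\kappa\lambda_z)$. On $\Omega$, the min--max principle shows that $S$ changes them by factors $1\pm\epsilon_0$. So Assumptions \ref{A1} and \ref{A2} hold on $\Omega$ if $\epsilon_0$ is small.

In model 0, $\mu=0$. In model 1, a relabeling can match at most $m+1$ of the $(m+1)^2$ mixed label values, each of which has probability $1/\{K(m+1)\}$. Hence $\mu\ge(1-\epsilon_0)m/K\ge K^{-\theta}$ on $\Omega$. The required priors are the two models conditioned on $\Omega$.

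Finally, let $f$ have degree at most $D$, with mean zero and variance one under the conditioned null model. Given the labels, every edge has variance at least $1/n$. There are at most $n^{2D}$ orthonormal monomials of degree at most $D$, each bounded by $n^{D/2}$. So $\max f^2\le n^{3D}\,\bbE_0[f^2\mid\xi_1,\dots,\xi_n]$, and averaging over $\Omega$ gives $\max f^2\le n^{3D}$. Since $n^{3D}e^{-c'\sqrt n}\to0$, conditioning changes the first two moments of $f$ by $o(1)$ in both models. Steps 3 and 4 now give \eqref{eq:adv}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:est}}

Let $\epsilon_k=(1-\lambda^2/(16\Lambda^2))^k$. We have $f(0)=0$ and $0\le f\le1$ on $[-2\Lambda,2\Lambda]$, and $1-f(t)\le\epsilon_k$ for $\lambda/2\le|t|\le2\Lambda$. Hence
\[
\|f(H_z)-\Pi_z\|_F^2\le\epsilon_k^2K+o(K).
\]
So the population numerator and denominator are within $O(\epsilon_kK)+o(K)$ of $\|\Pi_x-\Pi_y\|_F^2$ and $K_x+K_y$, respectively, with absolute constants in the first term.

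Apply Lemma \ref{lem:cyc}(ii) with the variance bounds \eqref{eq:V}, which have bounded norm and rank at most $K$. Take $\gamma$ to be the reciprocal of the smallest community size. For fixed $k$, there are boundedly many cycle counts, and each has error $O_p(\sqrt K+K\sqrt\gamma)=o_p(K)$. Thus $\widehat d=d+O(\epsilon_k)+o_p(1)$, and it remains to choose $k$ large. The cycles have bounded length, so direct summation takes polynomial time.

The same bounds hold uniformly for the perturbed matrices $H_z'$. The argument in the proof of Corollary \ref{cor} therefore covers estimated baselines.\hfill$\square$

\end{document}
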